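# Unique solvability and interior-point methods for non-monotone semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study semidefinite linear complementarity problems whose linear equations have full rank, without assuming monotonicity. The spectral structure of the products $UV$, with $(U,V)$ in the null space of the equations, is shown to characterize unique solvability for all right-hand sides, Lipschitz stability and sufficiency. Unique solvability passes to the adjoint problem, and it forces strictly complementary solutions to be nondegenerate. The eigenvalues of $UV$ also define a handicap $\kappa$. It is finite for all Lipschitz stable problems but, for $n\ge3$, not for all uniquely solvable ones, so that the analogue of Väliaho's theorem fails. If $\kappa$ is finite and known, $O((1+\kappa)\sqrt n\log(1/\varepsilon))$ Newton steps from a central point reduce the gap by the factor $\varepsilon$. If a problem is uniquely solvable or has finite handicap, and it has a strictly complementary solution, then its infeasible central paths are analytic at their end points, and a long-step method converges globally with an arbitrarily high order.

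**Keywords:** semidefinite linear complementarity problems, global unique solvability, sufficiency, handicap, infeasible-interior-point methods.

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle:=\operatorname{tr}XY$ and the Frobenius norm $\|\cdot\|_F$, and let $\bar n:=n(n+1)/2$. Given linear maps $P,Q:\mathcal S^n\to\mathbb R^{\bar n}$ and $q\in\mathbb R^{\bar n}$, our subject is the problem

$$(SDLCP)\qquad P(X)+Q(Y)=q,\qquad XY=0,\qquad X,Y\succeq0 .$$

*We assume throughout that $[P,Q]$ has range $\mathbb R^{\bar n}$*, and we give this space the norm

$$\|s\|:=\min\{\|(U,V)\|_F\mid P(U)+Q(V)=s\}.$$

A pair $X,Y\succeq0$ that satisfies the linear equation is *feasible*. It is a *central point* with parameter $r>0$ if also $XY=rI$. A solution is *strictly complementary* if $X+Y\succ0$.

The null space and its adjoint are the $\bar n$-dimensional spaces

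$$\begin{aligned}\mathcal N&:=\{(U,V)\mid P(U)+Q(V)=0\},\\ \mathcal N^*&:=\{(Q^*w,-P^*w)\mid w\in\mathbb R^{\bar n}\}\\&\phantom{:}=\{(U',V')\mid\langle U',V\rangle=\langle V',U\rangle\text{ for all }(U,V)\in\mathcal N\}.\end{aligned}$$

For a problem in the form $Y=L(X)+C$, these are the graphs of $L$ and $L^*$. The problem is *monotone* if $\langle U,V\rangle\ge0$ on $\mathcal N$. We call it *uniquely solvable* if it has exactly one solution for every $q$. This is also known as the GUS property.

For the standard linear complementarity problem (LCP), the theory reaches far beyond monotonicity. Everything depends on the products $u_iv_i$ of the null vectors $(u,v)$. Their signs characterize unique solvability, which is the P-matrix case of Samelson, Thrall and Wesler (1958), and sufficiency (Cottle, Pang and Venkateswaran, 1989). Their sizes define the handicap, which governs interior-point methods (Kojima, Megiddo, Noma and Yoshise, 1991). Väliaho (1996) proved that every sufficient LCP has finite handicap, and Stoer, Wechs and Mizuno (1998) gave high-order methods for sufficient problems. The semidefinite methods of Preiß and Stoer (2003), and the path analysis behind them (Preiß and Stoer, 2004), require monotonicity.

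We will show that the role of the products $u_iv_i$ is taken by the eigenvalues $\lambda_i$ of the nonsymmetric matrix $UV$.

**Definition 1.1** A pair $(U,V)$ is *weakly reversing* if all eigenvalues of $UV$ lie in $(-\infty,0]$. It is *reversing* if, in addition, $UV$ is diagonalizable. Put

$$\omega(U,V):=\frac12\sum_{i=1}^n\big(|\lambda_i|+\operatorname{Re}\lambda_i\big).$$

The *handicap* of $\mathcal N$ is the least $\kappa\ge0$ such that

$$\langle U,V\rangle+4\kappa\,\omega(U,V)\ge0\quad\text{for all }(U,V)\in\mathcal N. \tag{1}$$

It is infinite if there is no such $\kappa$.

For diagonal matrices, (1) is the classical $P_*(\kappa)$ inequality. Handicap zero means monotonicity.

**Theorem 1.1**

*(a) The problem is uniquely solvable if and only if $\mathcal N$ contains no nonzero reversing pair.*

*(b) It is uniquely solvable, with a solution that is a Lipschitz function of $q$, if and only if $\mathcal N$ contains no nonzero weakly reversing pair. This is also equivalent to the uniqueness of central points, for all $q$ and $r$, for all operator pairs sufficiently close to $[P,Q]$.*

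*(c) The solution set is convex (possibly empty) for every $q$ if and only if $UV=0$ for all reversing pairs in $\mathcal N$.*

*(d) Every Karush–Kuhn–Tucker point of $\min\{\langle X,Y\rangle\mid (X,Y)\text{ feasible}\}$ solves $(SDLCP)$, for every $q$, if and only if $UV=0$ for all reversing pairs in $\mathcal N^*$.*

As for the LCP, we call the problem *sufficient* if it has both properties (c) and (d).

The reversing pairs do not form a closed set. For this reason the next result, which is elementary for P-matrices, is proved here by a topological argument. A strictly complementary solution is called *nondegenerate* if $[P,Q]$ is injective on the tangent space, at that solution, of

$$\mathcal C:=\{(X,Y)\mid X,Y\succeq0,\ XY=0\}.$$

**Theorem 1.2** *Let the problem be uniquely solvable. Then so is the problem with null space $\mathcal N^*$. Moreover, for every $q$, the solution is nondegenerate whenever it is strictly complementary.*

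In particular, $L$ has the GUS property if and only if $L^*$ has it.

The handicap turns out to be the exact constant in the two estimates on which interior-point analyses rest. For nonsingular $G$, define the *scaling*

$$G\cdot(U,V):=(GUG^T,\,G^{-T}VG^{-1}).$$

**Theorem 1.3** *Let $\kappa\ge0$ and $\gamma:=1+4\kappa$. The following are equivalent.*

*(a) $\mathcal N$ has handicap at most $\kappa$.*

*(b) For every $q$, any two feasible points satisfy*

$$\langle X,\bar Y\rangle+\langle\bar X,Y\rangle\le\gamma\big(\langle X,Y\rangle+\langle\bar X,\bar Y\rangle\big). \tag{2}$$

*(c) For every nonsingular $G$ and every $(U,V)\in G\cdot\mathcal N$,*

$$\|U-V\|_F\le\sqrt\gamma\,\|U+V\|_F. \tag{3}$$

*(d) $\mathcal N^*$ has handicap at most $\kappa$.*

*Problems of finite handicap are sufficient. A uniquely solvable problem whose solution has Lipschitz constant $\Lambda$ in $q$ has handicap at most $\Lambda^2/2$. For every $n\ge3$ there is a uniquely solvable, sufficient problem of infinite handicap.*

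By the last statement, the second alternative in the following assumption is not contained in the first.

**Assumption 1.1** $(SDLCP)$ has finite handicap and a solution, or it is uniquely solvable.

**Assumption 1.2** Assumption 1.1 holds, and there is a strictly complementary solution.

Let $\mathcal M:=\{P(X)+Q(Y)-q\mid X,Y\succ0\}$, an open set. For $\bar q\in\mathcal M$, the infeasible central path is defined by

$$P(X)+Q(Y)=q+r\bar q,\qquad XY=rI,\qquad X,Y\succ0. \tag{4}$$

**Theorem 1.4** *Under Assumption 1.1, system (4) has a unique solution for every $(r,\bar q)\in(0,1]\times\mathcal M$. It is analytic in $(r,\bar q)$ and converges to a solution of $(SDLCP)$ as $r\downarrow0$. Under Assumption 1.2, it extends analytically to a neighborhood of every point $(0,\bar q)$ with $\bar q\in\mathcal M$.*

**Remark 1.1** For monotone problems, the analytic extension is due to Preiß and Stoer (2004), who also allow general weight matrices. The central path of a semidefinite program was treated by Halická (2002). We consider only the weight $I$.

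Gowda and Song (2000) characterized the GUS property by a P-property for commuting pairs, together with a cross commutativity condition on the solutions for all $q$. Qin, Kong and Han (2009) studied sufficiency under commutativity conditions. Gowda and Sznajder (2006) introduced the super P-property, which is the P-property of all scaled problems. By Theorem 1.1(a) and Lemma 2.1 below, it is equivalent to the GUS property on $\mathcal S^n$. Yang and Yuan (2013) characterized the GUS property for second-order cones, which covers $n=2$. Polynomial methods are known for Cartesian $P_*(\kappa)$ problems over products of cones (Luo and Xiu, 2009), but for a single matrix block that class consists of the monotone problems. For the LCP, the invariance of the handicap under transposition is due to Väliaho (1997), and a description of the handicap by an operator norm, analogous to (3), was found by Ma, Végh and Vladu (2026).

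Theorems 1.1–1.4 are proved in Sections 2–5. Section 6 gives a short-step method whose iteration count is polynomial in $n$ and $\kappa$. Section 7 gives a long-step method that converges globally, with arbitrarily high order, under Assumption 1.2.

## 2. Reversing pairs

A scaling preserves semidefiniteness and changes $UV$ by a similarity. Also, $(G\cdot\mathcal N)^*=G\cdot\mathcal N^*$. Hence unique solvability, nondegeneracy and the handicap are invariant under scalings.

We write $Z_\pm:=(|Z|\pm Z)/2$, where $|Z|:=(Z^2)^{1/2}$. The map $Z\mapsto(Z_+,Z_-)$ is a homeomorphism from $\mathcal S^n$ onto $\mathcal C$, with inverse $(X,Y)\mapsto X-Y$.

We will use the following *splitting*. Suppose that $T:=UV$ has real spectrum. After a scaling, $T$ is block diagonal with one block for each distinct eigenvalue. We have $TU=UT^T$ and $VT=T^TV$. The off-diagonal blocks of $U$ and $V$ therefore solve homogeneous Sylvester equations with disjoint spectra, so they vanish.

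**Lemma 2.1** *The following are equivalent: (i) $(U,V)$ is reversing; (ii) $(U,V)$ can be scaled to a pair of diagonal matrices with $u_iv_i\le0$ for all $i$; (iii) $(U,V)\in\mathcal D:=\mathcal C-\mathcal C$.*

*Proof.* Assume (i) and split the pair. In each block, $UV$ is a multiple of the identity. So the blocks of $U$ and $V$ commute, and they can be diagonalized by one orthogonal matrix. This gives (ii).

A diagonal pair as in (ii) equals $(U_+,V_+)-(U_-,V_-)$, and both terms lie in $\mathcal C$. This gives (iii).

Finally, let $(U,V)=(X,Y)-(\bar X,\bar Y)$ with both terms in $\mathcal C$. Then

$$UV=-(X\bar Y+\bar XY). \tag{5}$$

A product of two positive semidefinite matrices is diagonalizable with nonnegative eigenvalues (Horn and Johnson, 2013, Section 7.6). The matrices $X\bar Y$ and $\bar XY$ have product zero in either order, so they are simultaneously diagonalizable. This gives (i). ■

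**Lemma 2.2** *For all $U,V\in\mathcal S^n$,*

$$\begin{aligned}\omega(U,V)&=\inf\{\langle X,Y\rangle+\langle\bar X,\bar Y\rangle\mid X,\bar X,Y,\bar Y\succeq0,\ X-\bar X=U,\ Y-\bar Y=V\}\\&=\tfrac14\inf_G\|GUG^T+G^{-T}VG^{-1}\|_F^2 .\end{aligned}$$

*Proof.* Call the two right-hand sides $\omega_1$ and $\omega_2$. For a decomposition as in $\omega_1$, put $S:=X+\bar X$ and $S':=Y+\bar Y$. Then

$$\langle X,Y\rangle+\langle\bar X,\bar Y\rangle=\tfrac12\big(\langle S,S'\rangle+\langle U,V\rangle\big). \tag{6}$$

Since $-S\preceq U\preceq S$ and $-S'\preceq V\preceq S'$, we have $U=S^{1/2}AS^{1/2}$ and $V=S'^{1/2}BS'^{1/2}$, where $A$ and $B$ have spectral norm at most one. With $R:=S^{1/2}S'^{1/2}$, the matrix $UV$ has the same eigenvalues as $ARBR^T$. The sum of their moduli is at most the trace norm of this matrix, so

$$\sum_i|\lambda_i|\le\|AR\|_F\|BR^T\|_F\le\|R\|_F^2=\langle S,S'\rangle .$$

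Thus $\omega\le\omega_1$.

For the decomposition into positive and negative parts, (6) equals

$$\tfrac12\big(\langle|U|,|V|\rangle+\langle U,V\rangle\big)\le\tfrac14\|U+V\|_F^2 .$$

As $\omega_1$ is invariant under scalings, $\omega_1\le\omega_2$.

For the remaining inequality we use the minimal vector argument of Kempf and Ness (1979). Let $(U_0,V_0)$ have least norm in the closure of the set of all scalings of $(U,V)$. Then $U_0V_0$ has the eigenvalues $\lambda_i$. For $H\in\mathcal S^n$, the derivative of $\|e^{tH}\cdot(U_0,V_0)\|_F^2$ at $t=0$ is $4\langle H,U_0^2-V_0^2\rangle$. Hence $U_0^2=V_0^2$, and

$$(U_0V_0)(U_0V_0)^T=U_0^4=(U_0V_0)^T(U_0V_0).$$

So $U_0V_0$ is normal, and $\sum_i|\lambda_i|=\|U_0\|_F^2=\|V_0\|_F^2$. Therefore $\omega_2\le\frac14\|U_0+V_0\|_F^2=\omega$. ■

The set

$$\mathcal D_0:=\{(U,-WUW)\mid U\in\mathcal S^n,\ W\succ0\}$$

consists of all scalings of the pairs $(U,-U)$.

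**Lemma 2.3**

*(a) $\operatorname{dist}((U,V),\mathcal D)^2\le4\,\omega(U,V)$.*

*(b) $\mathcal D_0\subset\mathcal D$, and the closure of either set is the set of weakly reversing pairs.*

*(c) For each $r>0$, $\mathcal D_0$ is the set of differences $(X,rX^{-1})-(\bar X,r\bar X^{-1})$ with $X,\bar X\succ0$. Hence central points are unique for all $q$ if and only if $\mathcal N\cap\mathcal D_0=\{0\}$.*

*Proof.* (a) For $X,Y\succeq0$, put $Z:=X-Y$ and $E:=X-Z_+=Y-Z_-$. Then

$$\|E\|_F^2=\langle X-Z_+,\,Y-Z_-\rangle\le\langle X,Y\rangle .$$

Apply this to both pairs of a decomposition in Lemma 2.2, which gives matrices $E$ and $\bar E$. Then $(U,V)-(E-\bar E,E-\bar E)\in\mathcal D$, and

$$2\|E-\bar E\|_F^2\le4\big(\langle X,Y\rangle+\langle\bar X,\bar Y\rangle\big).$$

Now take the infimum.

(b) The pairs $(U,-U)$ are reversing. Diagonal pairs with all $u_iv_i<0$ lie in $\mathcal D_0$, so $\mathcal D_0$ is dense in $\mathcal D$ by Lemma 2.1. The weakly reversing pairs form the zero set of the continuous function $\omega$. By (a), this set is the closure of $\mathcal D$.

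(c) Given $X$ and $\bar X$, scale so that both are diagonal, and take $W:=\sqrt r\,(X\bar X)^{-1/2}$. Conversely, $(U,-U)$ is obtained from $X,\bar X:=(U^2/4+rI)^{1/2}\pm U/2$. ■

*Proof of Theorem 1.1.* (a) By Lemma 2.1, $\mathcal N$ contains no nonzero reversing pair if and only if the map

$$\Phi_0:\mathcal S^n\to\mathbb R^{\bar n},\qquad\Phi_0(Z):=P(Z_+)+Q(Z_-),$$

is injective. In that case $\Phi_0$ is open by invariance of domain. Its image is a cone that contains a neighborhood of $0$. So $\Phi_0$ is a homeomorphism onto $\mathbb R^{\bar n}$.

(b) By (a), unique solvability with Lipschitz constant $\Lambda$ means that

$$\|d\|_F\le\Lambda\|[P,Q]d\|=\Lambda\operatorname{dist}(d,\mathcal N)\quad\text{for all }d\in\mathcal D. \tag{7}$$

By homogeneity and compactness, such a $\Lambda$ exists if and only if $\mathcal N\cap\overline{\mathcal D}=\{0\}$. This condition persists under small changes of $[P,Q]$, and it implies the uniqueness of central points.

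If the condition fails, Lemma 2.3(b) gives pairs $d\in\mathcal D_0$ of norm one for which $[P,Q]d$ is arbitrarily small. An arbitrarily small change of $[P,Q]$ then annihilates such a $d$, and Lemma 2.3(c) applies.

(c) The segment between two solutions consists of solutions if and only if $\langle X,\bar Y\rangle+\langle\bar X,Y\rangle=0$. By (5), this says that their difference has $\operatorname{tr}UV=0$. For a reversing pair, this is equivalent to $UV=0$. As $q$ varies, the differences of solutions are exactly the reversing pairs in $\mathcal N$.

(d) The Karush–Kuhn–Tucker conditions at a feasible point are

$$Y=P^*w+A,\qquad X=Q^*w+B,\qquad(X,A),\,(B,Y)\in\mathcal C.$$

They say that the reversing pair $(U,V):=(X,A)-(B,Y)$ lies in $\mathcal N^*$. Since $\operatorname{tr}UV=-\langle X,Y\rangle-\langle A,B\rangle$, the equation $UV=0$ implies $XY=0$.

Conversely, write a reversing pair in $\mathcal N^*$ with $UV\ne0$ in this form. After changing its sign if necessary, $\langle X,Y\rangle>0$. Then $(X,Y)$ is a Karush–Kuhn–Tucker point for $q:=P(X)+Q(Y)$, but it is not a solution. ■

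*Proof of Theorem 1.3.* Put $(U,V):=(X-\bar X,Y-\bar Y)$. Then (2) reads

$$-\langle U,V\rangle\le4\kappa\big(\langle X,Y\rangle+\langle\bar X,\bar Y\rangle\big),$$

and (3) reads $-\langle U,V\rangle\le\kappa\|U+V\|_F^2$. So (a), (b) and (c) are equivalent by Lemma 2.2.

Since $\dim\mathcal N=\bar n$, statement (c) says that each $G\cdot\mathcal N$ has the form $\{(U,V)\mid U-V=K(U+V)\}$ for an operator $K$ of norm at most $\sqrt\gamma$. The adjoint space has the same form, with $K^*$ in place of $K$. This proves the equivalence with (d).

For a reversing pair, $\omega=0$, so (1) forces $UV=0$. Together with (d), this shows that problems of finite handicap are sufficient.

Now assume (7). Then the sine of the angle between nonzero elements of $\mathcal N$ and $\mathcal D$ is at least $1/\Lambda$. By Lemma 2.3(a), every $(U,V)\in\mathcal N$ satisfies

$$-\langle U,V\rangle\le\tfrac12\|(U,V)\|_F^2\le\tfrac12\Lambda^2\operatorname{dist}((U,V),\mathcal D)^2\le2\Lambda^2\omega(U,V).$$

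So the handicap is at most $\Lambda^2/2$. The last assertion of the theorem is proved in Example 4.1. ■

## 3. Uniquely solvable problems

If $\Phi_0$ is a homeomorphism, then every set $\{Z\mid w^T\Phi_0(Z)\ge0\}$ with $w\neq0$ is a topological half-space. We show that certain pairs in $\mathcal N^*$ would give this set symmetries that a half-space cannot have. The tool is the classical parity principle for involutions, which goes back to P. A. Smith.

We need two facts about the Euler characteristic $\chi$ of semialgebraic sets (for background, see Bochnak, Coste and Roy, 1998).

1. The *link* of a closed semialgebraic set $H$ at $z\in H$ is its intersection with a small sphere about $z$. Near $z$, the set $H$ is a cone over its link. Hence the Euler characteristic of the link is determined by the local homology of $H$ at $z$, and it is invariant under local homeomorphisms. At a boundary point of a half-space it equals $1$.

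2. If a linear involution $\iota$ preserves a compact semialgebraic set $K$, and $K^\iota$ is its fixed set, then $\chi(K)\equiv\chi(K^\iota)\pmod2$. Indeed, the sign of the first nonzero coordinate of $z-\iota z$ divides $K\setminus K^\iota$ into two semialgebraic sets that are exchanged by $\iota$. The claim follows because the Euler characteristic with compact supports is additive.

**Lemma 3.1** *Let the problem be uniquely solvable, and let $(U,V)\in\mathcal N^*$ be weakly reversing. Suppose that all Jordan blocks of $UV$ have order at most two, and that those for the eigenvalue $0$ have order one. Then $U=V=0$.*

*Proof.* We first bring the pair into a normal form. Split it as in Section 2. In the block of the eigenvalue $0$ we have $UV=0$, so this block can be diagonalized.

In the block of an eigenvalue $\lambda<0$, the matrix $U$ is nonsingular, and $UV$ is self-adjoint for the indefinite product given by $U^{-1}$. We apply the canonical form for such matrices (Gohberg, Lancaster and Rodman, 2005, Chapter 6). It provides a scaling that brings $UV$ into Jordan form and $U$ into a matching direct sum of matrices $\pm F$, where $F$ has ones on the antidiagonal and zeros elsewhere.

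After scaling the problem, $(U,V)$ is therefore a direct sum of scalar pairs $(u,v)$ with $uv\le0$ and of pairs

$$\sigma\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\sigma\begin{pmatrix}0&\lambda\\\lambda&1\end{pmatrix},\qquad\lambda<0,\quad\sigma=\pm1. \tag{8}$$

If $uv<0$, a further scaling gives $v=-u$.

Suppose that $(U,V)=(Q^*w,-P^*w)$ with $w\ne0$. Put

$$f(Z):=w^T\Phi_0(Z)=\langle U,Z_-\rangle-\langle V,Z_+\rangle,\qquad H:=\{Z\mid f(Z)\ge0\}.$$

Let $\mathcal B\subset\mathcal S^n$ be the space of block diagonal matrices with the blocks of order one and two just found. On $\mathcal B$, the function $f$ is a sum with one term for each block. For each block we choose a base point, and local coordinates centered there, in which the term is even and vanishes at the origin.

- If $v=-u\ne0$, the term is $u|z|$. Take the base point $z=0$.
- If $u=0$, the term vanishes near $z=-1$. If $u\ne0$ and $v=0$, it vanishes near $z=1$. Take these as base points.
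- For a block (8), take the base point $\operatorname{diag}(1,\lambda)$. Nearby matrices have the form $x\,\xi\xi^T-y\,\eta\eta^T$, where $\xi=(c,s)^T$, $\eta=(-s,c)^T$ and $c=\sqrt{1-s^2}$. Here $(x,y,s)$ are local coordinates near $(1,-\lambda,0)$. The term equals $-\sigma s\,s'$, where $s':=2c(y+\lambda x)+xs$. Use the coordinates $(x-1,s,s')$.

Let $Z_0\in\mathcal B$ be formed from these base points, and let $K$ be the link of $H$ at $Z_0$. We have $f(Z_0)=0$, and $\Phi_0$ maps $H$ homeomorphically onto a half-space. Hence $\chi(K)=1$.

For each block, let $\Sigma$ be the diagonal matrix that is $-I$ on this block and $I$ elsewhere. The maps $Z\mapsto\Sigma Z\Sigma$ are commuting isometric involutions. They fix $Z_0$, they preserve $f$, and their common fixed space is $\mathcal B$. Applying fact 2 to each of them in turn shows that $\chi(K\cap\mathcal B)$ is odd.

But $K\cap\mathcal B$ is the link of $H\cap\mathcal B$ at $Z_0$. In the chosen coordinates, $H\cap\mathcal B$ is defined by an even semialgebraic function. The antipodal map acts without fixed points on its link in these coordinates. By facts 1 and 2, $\chi(K\cap\mathcal B)$ is even. This is a contradiction. ■

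*Proof of Theorem 1.2.* By Lemma 3.1, $\mathcal N^*$ contains no nonzero reversing pair. The first assertion follows from Theorem 1.1(a).

Scale a strictly complementary solution to $X=\operatorname{diag}(I,0)$, $Y=\operatorname{diag}(0,I)$, and index the two blocks by $B$ and $N$. Near the nonsingular matrix $X-Y$, the map $Z\mapsto(Z_+,Z_-)$ is an analytic parametrization of $\mathcal C$. The tangent space is given by

$$\Delta X_N=0,\qquad\Delta Y_B=0,\qquad\Delta X_{BN}+\Delta Y_{BN}=0 .$$

It has dimension $\bar n$. If $[P,Q]$ is not injective on it, there is a nonzero $(U,V)\in\mathcal N^*$ such that $\langle U,\Delta Y\rangle=\langle V,\Delta X\rangle$ for all tangent vectors. This means $V_B=0$, $U_N=0$ and $U_{BN}=-V_{BN}=:R$. Hence

$$UV=\begin{pmatrix}-RR^T&RV_N-U_BR\\0&-R^TR\end{pmatrix}.$$

The diagonal blocks are symmetric and negative semidefinite. So the pair is weakly reversing, and all Jordan blocks have order at most two.

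For every $b\in\ker R$, the equation $RR^Ta=RV_Nb$ is solvable, and every solution gives a null vector $(a,b)$ of $UV$. Therefore

$$\dim\ker UV\ge\dim\ker R^T+\dim\ker R .$$

The right-hand side is the algebraic multiplicity of the eigenvalue $0$, so its Jordan blocks have order one. Lemma 3.1 now gives $U=V=0$, a contradiction. ■

## 4. Two examples

**Example 4.1** Let $n\ge3$, let $e$ be the first unit vector, and let $\mathcal N$ be the graph of

$$L_t(X):=X-t\,(e^TXe)(I-ee^T),\qquad t>0 .$$

This problem is monotone only for $t\le2/\sqrt{n-1}$. *We claim that its handicap is finite for $t<4$, and that for $t=4$ it is uniquely solvable with infinite handicap.*

Let $V=-WUW$. In an orthonormal eigenbasis of $W$ with eigenvalues $w_1\le\dots\le w_n$, we have $U_{ij}=(U-V)_{ij}/(1+w_iw_j)$. By Lemma 2.3(b) and compactness, every weakly reversing pair therefore satisfies, in some orthonormal basis,

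$$U_{ij}=c_{ij}(U-V)_{ij},$$

where $c_{ij}=c_{ji}\in[0,1]$ is nonincreasing in each index.

Suppose that such a pair lies in $\mathcal N$ and is nonzero. Then $U-V\neq0$, and we may normalize it so that $U-V=I-ee^T$ and $e^TUe=1/t$. The indices for which the coordinate $e_i$ of $e$ vanishes split off as scalar blocks. We delete them and renumber. Put $s_i:=e_i^2>0$ and $S_k:=s_1+\dots+s_k$. Since $\sum_is_i=1$,

$$\begin{aligned}\frac1t&=\sum_{i<j}s_is_j(c_{ii}+c_{jj}-2c_{ij})\le\sum_{i<j}s_is_j(c_{ii}-c_{jj})\\&=\sum_k(c_{kk}-c_{k+1,k+1})\,S_k(1-S_k)\le\frac14 .\end{aligned}$$

For $t<4$ this is impossible. The handicap is then finite by Theorem 1.1(b) and the bound $\Lambda^2/2$.

For $t=4$, equality holds throughout. Then $c_{ij}=c_{jj}$ for $i<j$, and $c_{kk}$ drops from $1$ to $0$ at the only index with $S_k=1/2$. So all $c_{ij}$ are $0$ or $1$, and $\operatorname{tr}UV=0$ on the remaining block. If the pair were reversing, we would have $UV=0$ on this block. This would give $U^2e=U(U-V)e=0$, which contradicts $e^TUe=1/4$. Thus the problem is uniquely solvable. By Theorem 1.2, it is sufficient.

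Finally, the graph of $L_4$ contains the pair

$$U=\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus2I,\qquad V=\begin{pmatrix}1&1\\1&-3\end{pmatrix}\oplus(-2I).$$

The eigenvalues of $UV$ are $0,0,-4,\dots,-4$. So (1) fails for every $\kappa$. This completes the proof of Theorem 1.3.

**Example 4.2** Let $L(X):=AXA^T$, where $S:=(A+A^T)/2\succ0$. This problem is known to be uniquely solvable (see Parthasarathy, Sampangi Raman and Sriparna, 2002). Let $\tau$ be the spectral norm of $S^{-1/2}(A-S)S^{-1/2}$. For $\tau>1$ the problem is not monotone: after a scaling, $A$ has a diagonal block $\left(\begin{smallmatrix}1&\tau\\-\tau&1\end{smallmatrix}\right)$, and $U=\operatorname{diag}(1,-1)\oplus0$ gives $\langle U,L(U)\rangle=2(1-\tau^2)$.

A scaling replaces $A$ by $A':=G^{-T}AG^{-1}$, whose numerical range lies in the sector $|\operatorname{Im}z|\le\tau\operatorname{Re}z$. For $z,z'$ in this sector, $g(z,z'):=(1-zz')/(1+zz')$ has modulus at most $\max\{1,\tau\}$. The operator $K$ in the proof of Theorem 1.3 is a restriction of $g(A'\otimes I,I\otimes A')$.

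Crouzeix and Palencia (2017) proved that $\|F(A')\|\le(1+\sqrt2)\max\|F(z)\|$ for matrix-valued rational functions $F$ without poles in the numerical range of $A'$, where the maximum is taken over that range. Applying this in each variable gives

$$1+4\kappa\le(1+\sqrt2)^4\max\{1,\tau^2\},$$

independently of $n$.

## 5. The infeasible central paths

For $r>0$, the positive definite pairs with $XY=rI$ are parametrized by $Z=X-Y$ through

$$X(Z,r),\ Y(Z,r):=\tfrac12\big((Z^2+4rI)^{1/2}\pm Z\big).$$

Put $\Phi(Z,r):=P(X(Z,r))+Q(Y(Z,r))$. This map is analytic wherever $Z^2+4rI\succ0$, and $\Phi(\cdot,0)=\Phi_0$. A scalar function with Lipschitz constant one has the same constant as a matrix function in the Frobenius norm. Hence, for $r\ge0$,

$$\|\Phi(Z,r)-\Phi(Z',r)\|\le\sqrt2\,\|Z-Z'\|_F,\qquad\|\Phi(Z,r)-\Phi_0(Z)\|\le\sqrt{2nr}. \tag{9}$$

*Proof of Theorem 1.4. Existence.* In both cases of Assumption 1.1 we have $\mathcal N\cap\mathcal D_0=\{0\}$. Fix $r>0$. The map $X\mapsto P(X)+rQ(X^{-1})$ sends the positive definite matrices into the open convex set $\mathcal K:=q+\mathcal M$. It is injective by Lemma 2.3(c). A null vector $U$ of its derivative gives $(U,-rX^{-1}UX^{-1})\in\mathcal N\cap\mathcal D_0$, so the derivative is nonsingular and the image is open.

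The image is also closed in $\mathcal K$. To see this, let $X_jY_j=rI$ and $s_j:=P(X_j)+Q(Y_j)\to s\in\mathcal K$. It suffices to show that the pairs $(X_j,Y_j)$ are bounded.

- If the handicap is finite, choose feasible points for $s_j$ that converge to a positive definite pair, and apply (2).
- If the problem is uniquely solvable, homogeneity gives $\|Z\|_F\le C\|\Phi_0(Z)\|$ for some constant $C$, and we apply (9).

So the image is all of $\mathcal K$.

Let $(X^*,Y^*)$ be a solution, and write $q+\bar q=P(X^0)+Q(Y^0)$ with $X^0,Y^0\succ0$. For $0<r\le1$, the positive definite pair

$$(\bar X,\bar Y):=(1-r)(X^*,Y^*)+r(X^0,Y^0) \tag{10}$$

shows that $q+r\bar q\in\mathcal K$. Hence (4) has a unique solution. It is analytic by the implicit function theorem.

*Convergence.* For a uniquely solvable problem, the estimate just used bounds the path. If the handicap is finite, we apply (2) to the pair (10), which has $\langle\bar X,\bar Y\rangle=O(r)$. As $r\downarrow0$, this gives

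$$X,Y=O(1),\qquad\langle X,Y^*\rangle+\langle X^*,Y\rangle=O(r). \tag{11}$$

A bounded semialgebraic curve has a limit, and here the limit solves $(SDLCP)$.

*Extension for uniquely solvable problems.* Let $(X^*,Y^*)$ be strictly complementary, and put $Z^*:=X^*-Y^*$. Then $\Phi$ is analytic near $(Z^*,0)$, and its derivative in $Z$ is nonsingular by Theorem 1.2. The implicit function theorem applies to $\Phi(Z,r)=q+r\bar q$.

*Extension for finite handicap.* We use a rescaling by $\sqrt r$ that is familiar from the monotone case. In a suitable orthonormal basis, $X^*=\operatorname{diag}(X_B^*,0)$ and $Y^*=\operatorname{diag}(0,Y_N^*)$ with $X_B^*,Y_N^*\succ0$. Write $\mathcal S^n\times\mathcal S^n=E_0\oplus E_1\oplus E_2$, where the summands carry the blocks $(X_B,Y_N)$, $(X_{BN},Y_{BN})$ and $(X_N,Y_B)$, respectively.

Let $\Gamma_t$ multiply $E_j$ by $t^j$. Thus $\Gamma_t$ acts by congruence with $\operatorname{diag}(I,tI)$ on $X$ and with $\operatorname{diag}(tI,I)$ on $Y$. For $t>0$ it is $t$ times a scaling. With $r=t^2\neq0$ and $(X,Y)=\Gamma_t(\tilde X,\tilde Y)$, system (4) becomes

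$$[P,Q]\,\Gamma_t(\tilde X-X^*,\tilde Y-Y^*)=t^2\bar q,\qquad\tilde Y=\tilde X^{-1}\succ0 .$$

By row operations, arrange the rows of $[P,Q]$ in groups $j=0,1,2$, such that the rows of group $j$ vanish on $E_i$ for $i<j$ and have linearly independent restrictions to $E_j$. Dividing group $j$ by $t^j$ gives a system

$$F_t(\tilde X-X^*,\tilde X^{-1}-Y^*)=b(t,\bar q). \tag{12}$$

Here the linear map $F_t$ and the vector $b$ depend polynomially on their parameters, and $F_0$ is surjective. For $t>0$, $\ker F_t$ is a scaling of $\mathcal N$. These kernels converge to $\ker F_0$, which therefore satisfies (1). In particular, $\ker F_0\cap\mathcal D_0=\{0\}$.

By (11), the diagonal blocks of $\tilde X$ and $\tilde X^{-1}$ are bounded as $t\downarrow0$. Hence $\tilde X$ has a positive definite cluster point, which solves (12) for $t=0$. The derivative of (12) in $\tilde X$ is nonsingular there. So (12) has a positive definite solution that is analytic in all parameters near $(0,\bar q)$.

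For $t\ne0$ of either sign, $\Gamma_t(\tilde X,\tilde X^{-1})$ solves (4) with $r=t^2$. By uniqueness, this analytic function is even in $t$. It is therefore an analytic function of $(r,\bar q)$. ■

## 6. A short-step method

Suppose that the handicap is at most a known number $\kappa$, and put $\gamma:=1+4\kappa$. We start at $X=Y=I$ and $\mu=1$, with $\bar q:=P(I)+Q(I)-q$. There are two cases.

- **Central start:** $\bar q=0$. Put $\theta:=1/(8\gamma\sqrt n)$.
- **Infeasible start:** there is a solution with $X^*,Y^*\preceq I$. Put $\theta:=1/(32\gamma^2n)$.

A known central point is brought to the first case by a scaling and a division of $q$ by a positive number. A known bound on a solution is brought to the second case by such a division.

One step sets $\mu_+:=(1-\theta)\mu$ and

$$X_+:=X+\Delta,\qquad Y_+:=\mu_+(X^{-1}-X^{-1}\Delta X^{-1}),$$

where $\Delta$ solves the linear equation $P(X_+)+Q(Y_+)=q+\mu_+\bar q$. In this section and the next, the subscript $+$ marks the new iterate. This is the classical primal Newton step, and it is well defined because $\mathcal N\cap\mathcal D_0=\{0\}$.

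We show by induction that the iterates are positive definite and satisfy

$$P(X)+Q(Y)=q+\mu\bar q,\qquad\langle X,Y\rangle\le n\mu,\qquad\|X^{1/2}YX^{1/2}/\mu-I\|_F\le\frac1{4\gamma}. \tag{13}$$

Let $(X',Y'):=(X,Y)$ in the first case, and $(X',Y'):=(X,Y)-\theta\mu(I-X^*,I-Y^*)$ in the second. Then $P(X')+Q(Y')=q+\mu_+\bar q$. Put

$$A:=X^{-1/2}X'X^{-1/2}-I,\qquad B:=X^{1/2}Y'X^{1/2}/\mu_+-I,\qquad D:=X^{-1/2}\Delta X^{-1/2}.$$

By (13),

$$\|A\|_F+\|B\|_F\le\frac{1/(4\gamma)+\theta(\sqrt n+\eta)}{1-\theta},$$

where $\eta:=0$ in the first case and $\eta:=\mu\operatorname{tr}X^{-1}+\operatorname{tr}X$ in the second.

In the second case, take the pair (10) with $r=\mu$ and $X^0=Y^0=I$. Since $X^*+Y^*\preceq I$, it has $\langle\bar X,\bar Y\rangle\le n\mu$. So (2) gives $\operatorname{tr}X+\operatorname{tr}Y\le2\gamma n$. As $Y\succeq\frac34\mu X^{-1}$ by (13), we get $\eta\le3\gamma n$.

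In both cases, then, $\theta(\sqrt n+\eta)\le1/(8\gamma)$ and $\theta\le1/8$. Hence $\|A\|_F+\|B\|_F\le1/(2\gamma)$.

The pair $(D-A,-D-B)$ lies in $G\cdot\mathcal N$ for $G:=\mu_+^{1/4}X^{-1/2}$. By (3), $\|2D-A+B\|_F\le\sqrt\gamma\,\|A+B\|_F$, and so

$$\|D\|_F\le\sqrt\gamma\,\big(\|A\|_F+\|B\|_F\big)\le\frac1{2\sqrt\gamma}.$$

The matrices $X_+$ and $Y_+$ are congruent to $I+D$ and $I-D$, so they are positive definite. Their product is similar to $\mu_+(I-D^2)$. This proves (13) for the new iterate, and we have obtained the following result.

**Theorem 6.1** *Let the handicap be at most $\kappa$, and let $0<\varepsilon<1$. The method finds $X,Y\succ0$ with*

$$\langle X,Y\rangle\le n\varepsilon,\qquad\|P(X)+Q(Y)-q\|\le\varepsilon\|\bar q\|$$

*within $\lceil8(1+4\kappa)\sqrt n\log(1/\varepsilon)\rceil$ steps for a central start. If some solution satisfies $X^*,Y^*\preceq I$, it does so within $\lceil32(1+4\kappa)^2n\log(1/\varepsilon)\rceil$ steps from the infeasible start.*

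If the problem is uniquely solvable with Lipschitz constant $\Lambda$, the second bound applies with $\kappa=\Lambda^2/2$, once $q$ is normalized to $\|q\|\le1/\Lambda$.

## 7. A long-step method

We now suppose that Assumption 1.2 holds, and write $Z(r,\bar q):=X-Y$ for the solution of (4). We follow the idea of Preiß and Stoer (2003): extrapolate by a Taylor polynomial, and keep the path parameters in a compact subset of the domain of analyticity. Here the whole extrapolation error is absorbed by $\bar q$. The method does not use the handicap, which may be infinite.

Fix an integer $p\ge1$. Put $\psi(r):=1/(2+\log(1/r))$ for $0<r\le1$, and $\psi(0):=0$. Start with

$$Z_0:=0,\qquad\mu_0:=1,\qquad\bar q_0:=P(I)+Q(I)-q.$$

The ball $\mathcal Q:=\{\bar q\mid\|\bar q-\bar q_0\|\le1/2\}$ is a compact subset of $\mathcal M$.

Assume inductively that

$$Z_k=Z(\mu_k,\bar q_k),\qquad\|\bar q_k-\bar q_0\|\le\psi(1)-\psi(\mu_k). \tag{14}$$

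Let $\hat Z(\nu)$ be the Taylor polynomial of degree $p$ of $Z(\nu,\bar q_k)$ at $\nu=\mu_k$. Differentiating $P(X)+\nu Q(X^{-1})=q+\nu\bar q_k$ repeatedly yields its coefficients from $p$ linear systems. All of them have the same operator, which is nonsingular by Section 5. Define

$$\mu_{k+1}:=\min\Big\{\nu\in[0,\mu_k]\ \Big|\ \|\Phi(\hat Z(\nu),\nu)-q-\nu\bar q_k\|\le\nu\big(\psi(\mu_k)-\psi(\nu)\big)\Big\}. \tag{15}$$

The minimum exists, because the set is closed and contains $\mu_k$. Put $Z_{k+1}:=\hat Z(\mu_{k+1})$.

If $\mu_{k+1}=0$, then $\Phi_0(Z_{k+1})=q$ and we stop with a solution. Otherwise put

$$\bar q_{k+1}:=\big(\Phi(Z_{k+1},\mu_{k+1})-q\big)/\mu_{k+1}.$$

By (15),

$$\|\bar q_{k+1}-\bar q_k\|\le\psi(\mu_k)-\psi(\mu_{k+1}), \tag{16}$$

so (14) holds for $k+1$. The iterates are $X_k:=X(Z_k,\mu_k)$ and $Y_k:=Y(Z_k,\mu_k)$.

**Theorem 7.1** *Under Assumption 1.2, the method defined by (15) either stops with a solution, or its iterates $(X_k,Y_k)$ converge to a solution. In the second case $\mu_k\to0$, and there is a constant $C$, depending on the problem and on $p$, such that*

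$$\mu_{k+1}\le C\,\mu_k^{p+1}\log(1/\mu_k)\quad\text{for all large }k.$$

*Proof.* By Theorem 1.4, the derivative of order $p+1$ of $Z(r,\bar q)$ in $r$ is bounded on $[0,1]\times\mathcal Q$. Taylor's formula and (9) give a constant $c>0$, independent of $k$, with

$$\|\Phi(\hat Z(\nu),\nu)-q-\nu\bar q_k\|\le c\,(\mu_k-\nu)^{p+1}\qquad(0\le\nu\le\mu_k).$$

Suppose that $\mu_k\downarrow\mu_\infty>0$. There is $c'>0$ such that $\nu(\psi(\mu_k)-\psi(\nu))\ge c'(\mu_k-\nu)$ for $\mu_\infty/2\le\nu\le\mu_k$. Hence, for some fixed $h>0$, the value $\nu=\mu_k-h$ is admissible in (15) for every $k$. This is impossible, so $\mu_k\to0$.

Now put $\nu_k:=3c\,\mu_k^{p+1}/\psi(\mu_k)$. Then $\psi(\nu_k)/\psi(\mu_k)\to1/(p+1)\le1/2$. For large $k$ we therefore have $\nu_k<\mu_k$ and

$$\nu_k\big(\psi(\mu_k)-\psi(\nu_k)\big)\ge\tfrac13\nu_k\psi(\mu_k)=c\,\mu_k^{p+1}.$$

Thus $\mu_{k+1}\le\nu_k$, which gives the stated rate.

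By (16), the $\bar q_k$ converge to some $\bar q_\infty\in\mathcal Q$. Hence $Z_k\to Z(0,\bar q_\infty)$, and $(X_k,Y_k)$ converges to a solution. ■

**Remark 7.1** We do not know whether Theorem 1.4 extends to all solvable sufficient problems. No polynomial bound is claimed for the long-step method or for problems of infinite handicap. For the LCP, Ma, Végh and Vladu (2026) reduced the dependence on the handicap to $\sqrt{1+\kappa}$, at the price of a higher power of $n$. We have not obtained such a bound in the semidefinite case.

## References

Bochnak, J., Coste, M. and Roy, M.-F. (1998) *Real Algebraic Geometry*. Springer, Berlin.

Cottle, R.W., Pang, J.-S. and Venkateswaran, V. (1989) Sufficient matrices and the linear complementarity problem. *Linear Algebra Appl.*, **114/115**, 231–249.

Crouzeix, M. and Palencia, C. (2017) The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, **38**, 649–655.

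Gohberg, I., Lancaster, P. and Rodman, L. (2005) *Indefinite Linear Algebra and Applications*. Birkhäuser, Basel.

Gowda, M.S. and Song, Y. (2000) On semidefinite linear complementarity problems. *Math. Programming*, **88**, 575–587.

Gowda, M.S. and Sznajder, R. (2006) Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras. *Math. Oper. Res.*, **31**, 109–123.

Halická, M. (2002) Analyticity of the central path at the boundary point in semidefinite programming. *EJOR*, **143**, 311–324.

Horn, R.A. and Johnson, C.R. (2013) *Matrix Analysis*, 2nd ed. Cambridge University Press.

Kempf, G. and Ness, L. (1979) The length of vectors in representation spaces. *Lecture Notes in Mathematics*, **732**, Springer, 233–243.

Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991) *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science, **538**, Springer.

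Luo, Z. and Xiu, N. (2009) Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. *Science in China Series A*, **52**, 1769–1784.

Ma, H., Végh, L.A. and Vladu, A. (2026) Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

Parthasarathy, T., Sampangi Raman, D. and Sriparna, B. (2002) Relationship between strong monotonicity property, $P_2$-property, and the GUS-property in semidefinite linear complementarity problems. *Math. Oper. Res.*, **27**, 326–331.

Preiß, M. and Stoer, J. (2003) High-order long-step methods for solving semidefinite linear complementarity problems. *Control and Cybernetics*, **32**, No. 3.

Preiß, M. and Stoer, J. (2004) Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. *Math. Programming*, **99**, 499–520.

Qin, L., Kong, L. and Han, J. (2009) Sufficiency of linear transformations on Euclidean Jordan algebras. *Optimization Letters*, **3**, 265–276.

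Samelson, H., Thrall, R.M. and Wesler, O. (1958) A partition theorem for Euclidean $n$-space. *Proc. Amer. Math. Soc.*, **9**, 805–807.

Stoer, J., Wechs, M. and Mizuno, S. (1998) High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Math. Oper. Res.*, **23**, 832–862.

Väliaho, H. (1996) $P_*$-matrices are just sufficient. *Linear Algebra Appl.*, **239**, 103–108.

Väliaho, H. (1997) Determining the handicap of a sufficient matrix. *Linear Algebra Appl.*, **253**, 279–298.

Yang, W.H. and Yuan, X. (2013) The GUS-property of second-order cone linear complementarity problems. *Math. Programming*, **141**, 295–317.
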